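# Do generic Gromov–Hausdorff limits preserve the magnitude function?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Katsumasa, Roff and Yoshinaga showed that the magnitude of a finite metric space $X$ with invertible similarity matrix is recovered as a limit along a generic line to $X$ in Gromov–Hausdorff space. We show that the corresponding statement for the magnitude *function* is false whenever $X$ has at least two points. An open set of lines has *resonances*: scales at which the limit takes the wrong value, and near which a pole survives however close one comes to $X$. We determine the cluster sizes for which this happens, and prove that a random $n$-point line has at least a constant times $\sqrt n$ resonances in every interval of scales. We also identify all real functions that are pointwise limits of magnitude functions along lines to $X$.

## 1. Introduction

Leinster's *magnitude* [L] of a finite metric space $X$ is computed from the similarity matrix $Z_X=(e^{-d(x,x')})$. A solution of $Z_Xw=\mathbf 1$ is called a weighting, and any weighting gives the magnitude as $|X|=\mathbf 1^\top w$. Since no unit of length is preferred, one usually studies the *magnitude function* $s\mapsto |sX|$, where $sX$ is $X$ with its distances multiplied by $s>0$. This is so in applications too: the diversity measures of [LASR] are integrals of magnitude functions. Call $s$ a *regular scale* for $X$ if $Z_{sX}$ is invertible. All but finitely many scales are regular.

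Katsumasa, Roff and Yoshinaga [KRY] proved that magnitude is Gromov–Hausdorff discontinuous at every finite space where it is defined, and proposed asking for generic continuity instead. Given a finite metric space $Y$ and a surjection $f\colon Y\to X$, they consider the *line* $(Y_t)_{0<t\le1}$, where $Y_t$ is the set $Y$ with the metric
$$t\,d_Y(y,y')+(1-t)\,d_X(f(y),f(y')).$$
It converges to $X$ as $t\to0$. We call the list $\mathbf r=(r_1,\dots,r_m)$ of fibre sizes its *type*. The lines of a given type are parametrized by the convex cone of metrics on a fixed set. The space of all lines to $X$ is the disjoint union of these cones, modulo relabelling. By [KRY, Thm. 4.1], if $Z_X$ is invertible then $|Y_t|\to|X|$ for a dense open set of lines.

Yoshinaga [Y] has since proved approximate continuity, in the measure-theoretic sense, for each type. Ordinary continuity is known under positivity assumptions: for nonnegative weightings [H], for positive definite spaces with at most two extra points [So], and at finite subsets of finite-dimensional positive definite normed spaces [KL, P].

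The generic results concern one scale at a time. Each regular scale excludes a null set of lines, but there are uncountably many scales. In [KRY, Thm. 2.7] there are special lines to a two-point space along which the magnitude functions have a pathological limit, but these say nothing about generic lines. Say that a line *preserves the magnitude function* if
$$\lim_{t\to0}|sY_t|=|sX|\quad\text{at every regular scale }s.$$
We ask: *does a generic line preserve the magnitude function, and what can the limit be when a line does not?*

If $X$ is a point then $sY_t=stY$, so the limit is a constant. It is generically $1$ [RY], and it can be any real number [Ka]. We answer the question for all other spaces. **Throughout, $X=\{x_1,\dots,x_m\}$ with $m\ge2$, and $d_{ij}=d_X(x_i,x_j)$.**

### Summary of results

In Section 2 we attach to each line a path of symmetric matrices $A(s)$, and call $s$ a *resonance* if $A(s)$ is singular. Along a generic line, the limit is wrong precisely at the resonances, and each resonance attracts a pole of the magnitude function of $Y_t$ (Theorem 2.3). A change in the signature of $A(s)$ forces a resonance that no small perturbation can remove. This leads to our first main result.

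**Theorem 3.1.** *The lines preserving the magnitude function are dense among those of type $\mathbf r$ if and only if at most one $r_i$ exceeds $1$ or $\sum r_i\le m+2$. In particular, they are never dense in the space of lines to $X$.*

For large clusters, failure is typical. The following is a special case of Theorem 4.1, which treats arbitrary $X$ and arbitrary positive cluster proportions.

**Theorem 4.1 (homogeneous case).** *Let $X$ be homogeneous. Let $Y$ have $n$ points, in fibres of asymptotically equal size, with independent distances drawn from a density on $[1,2]$ of mean $\mu$ and variance $\sigma^2$. Almost surely, as $n\to\infty$, the limit of $|sY_t|$ differs from $|sX|$ at no fewer than*
$$\frac{\mu}{\pi\sigma}\Big(\sqrt{|2bX|}-\sqrt{|2aX|}-o(1)\Big)\sqrt n$$
*scales $s$ in the interval $(a,b)$.*

Finally we describe all possible limits. A *walk sum* is a finite real linear combination of functions $e^{-s\ell}$, where each $\ell$ is the length of a walk in $X$. It is a *closed walk sum* if all the walks can be taken closed.

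**Theorem 5.2.** *A function $g\colon(0,\infty)\to\mathbb R$ is the pointwise limit of the magnitude functions along some line to $X$ if and only if, outside a finite set, it is the quotient of a walk sum by a nonzero closed walk sum.*

Two positive statements survive. Generic continuity holds locally in $L^p$ on the regular scales for $0<p<1$, though it fails for $p=1$. And resonances do not occur between Euclidean sets (Remark 3.2).

### Open questions

We prove only a lower bound for the number of resonances of a random line.

**Question 1.1.** Is that number, in a given interval, asymptotic to a constant times $\sqrt n$?

**Question 1.2.** Does a similar lower bound hold when $Y$ is uniformly distributed among all $n$-point metrics of diameter at most $2$?

## 2. A generic line fails exactly at its resonances

Fix a surjection $f\colon Y\to X$ with fibres $F_i=f^{-1}(x_i)$, and put $r_i=\#F_i$ and $n=\#Y$. We use the following conventions.

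- The entrywise product is $\circ$, the all-ones matrix is $J$, and the indicator vectors of $\{y\}$ and $F_i$ are $\delta_y$ and $\mathbf 1_i$.
- An *exponential polynomial* is a finite real combination of functions $e^{-s\ell}$ with $\ell\in\mathbb R$. A nonzero one has finitely many real zeros.
- $K(s)$ is the $Y\times Y$ matrix $\big(e^{-s\,d_X(f(y),f(y'))}\big)$, extended continuously to $s\in[0,\infty]$.
- $V=\{v\in\mathbb R^Y:\mathbf 1_i^\top v=0\text{ for all }i\}$. For symmetric $M$, we write $M|_V$ for the restriction of its bilinear form to $V$, regarded as an operator by means of the standard inner product.

Any matrix that is constant on the blocks $F_i\times F_j$, such as $K(s)$, annihilates $V$.

**Definition 2.1.** Let $D$ be the distance matrix of $Y$. Put
$$A(s)=-(K(s)\circ D)|_V,\qquad \Delta(s)=\det A(s),$$
with $\Delta=1$ if $V=0$. A *resonance* of the line is a zero of $\Delta$ in $(0,\infty)$.

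When $Z_X$ is invertible, $\Delta(1)$ is a nonzero constant multiple of the polynomial in [KRY, Prop. 4.6]. Our concern is its dependence on $s$.

**Example 2.2.** Let $X$ be two points at distance $1$. Let $Y$ be the graph $K_{3,2}$, with sides $\{a_1,a_2,a_3\}$ and $\{b_1,b_2\}$. Take the fibres to be $\{a_1,a_2,b_1\}$ and $\{a_3,b_2\}$, and put $q=e^{-s}$. In the basis $\delta_{a_1}-\delta_{b_1}$, $\delta_{a_2}-\delta_{b_1}$, $\delta_{a_3}-\delta_{b_2}$, the form $A(s)$ has matrix
$$2\begin{pmatrix}1&0&-q\\0&1&-q\\-q&-q&1\end{pmatrix},\tag{2.1}$$
with determinant $8(1-2q^2)$. So $\log\sqrt2$ is a resonance. Solving the weighting equations gives
$$|sY_t|=\frac{1}{(1+q)(1+q^t)}\left(4+\frac{(1-q)(1-q^t)}{1-2q^2}\right).$$
The well-known pole of the magnitude function of $K_{3,2}$ [L, Ex. 2.2.7] therefore stays in place while the space collapses to two points.

**Theorem 2.3.** *In each type there is a dense open set of lines, of full Lebesgue measure, with the following properties. The resonances are finite in number and are regular scales for $X$. Moreover:*

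1. *$|sY_t|\to|sX|$ uniformly on compact sets of regular, non-resonant scales.*
2. *At each resonance $s_0$, the limit of $|s_0Y_t|$ exists, is finite, and differs from $|s_0X|$. For all small $t$, the magnitude function of $Y_t$ has a simple pole at a point $s_0+O(t)$.*
3. *On any compact interval of regular scales, $|sY_t|\to|sX|$ in $L^p$ for $0<p<1$. If the interval has a resonance in its interior, the $L^1$ distance is infinite for all small $t$.*

We begin with a local formula. Put $C(y,y')=d_Y(y,y')-d_X(f(y),f(y'))$ and
$$Z(s,\tau)=K(s)\circ\big(e^{-\tau C(y,y')}\big),\qquad\text{so that}\quad Z_{sY_t}=Z(s,st).\tag{2.2}$$
Define $B(s)\colon V\to\mathbb R^m$ by $(B(s)v)_i=-r_i^{-1}\mathbf 1_i^\top(K(s)\circ D)v$. The block decomposition in the next proof is used to leading order in [Y, §3]. We need one more order.

**Lemma 2.4.** *Let $s_0$ be regular. Near $(s,\tau)=(s_0,0)$ there are analytic functions $h$, $b$ and $T$, with values in $\mathbb R$, in $V$ and in the symmetric operators on $V$, such that*
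$$|sY_t|=h+\tau\, b^\top T^{-1}b\qquad(\tau=st)\tag{2.3}$$
*whenever $T$ is invertible. At $\tau=0$,*
$$h=|sX|,\quad b=B^\top Z_{sX}^{-1}\mathbf 1,\quad T=A(s),\quad \partial_\tau T=\tfrac12(K\circ C\circ C)|_V-B^\top Z_{sX}^{-1}B.$$

*Proof.* Take as a basis of $\mathbb R^Y$ the vectors $\mathbf 1_i/r_i$, followed by an orthonormal basis of $V$. The sum of coordinates becomes the functional $(\mathbf 1,0)$. Both $K$ and $K\circ(D-C)$ annihilate $V$, so the form $Z(s,\tau)$ has matrix
$$\begin{pmatrix}Z_0&\tau\widetilde B\\ \tau\widetilde B^\top&\tau\widetilde A\end{pmatrix}.$$
Here $Z_0$, $\widetilde B$ and $\widetilde A$ are analytic, and
$$Z_0=Z_{sX}+O(\tau),\quad \widetilde B=B+O(\tau),\quad \widetilde A=A+\tfrac\tau2(K\circ C\circ C)|_V+O(\tau^2).$$
The Schur complement formula gives (2.3) with $h=\mathbf 1^\top Z_0^{-1}\mathbf 1$, $b=\widetilde B^\top Z_0^{-1}\mathbf 1$ and $T=\widetilde A-\tau\widetilde B^\top Z_0^{-1}\widetilde B$. ∎

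If $s_0$ is a simple zero of $\Delta$, then $\ker A(s_0)$ is spanned by a unit vector $v$. If $s_0$ is also regular, we put
$$\beta=v^\top b(s_0,0),\qquad\gamma=v^\top\partial_\tau T(s_0,0)\,v.$$

**Definition 2.5.** A line is *nondegenerate* if $\Delta(0)\Delta(\infty)\ne0$ and every resonance is a regular scale and a simple zero of $\Delta$, with $\beta\gamma\neq0$.

**Proposition 2.6.** *In each type, the nondegenerate lines form an open set of full measure.*

We deduce the theorem first and prove the proposition afterwards.

*Proof of Theorem 2.3.* The cone of metrics is convex with nonempty interior, so a subset of full measure is dense. Take a nondegenerate line. Its resonances are finite in number because $\Delta$ is a nonzero exponential polynomial. Part (1) is immediate from (2.3), and in fact holds for every line.

At a resonance $s_0$ we have $\operatorname{adj}A(s_0)=a\,vv^\top$ for some $a\ne0$. Hence $b^\top\operatorname{adj}(T)\,b$ equals $a\beta^2$ at $(s_0,0)$, while $\det T(s_0,\tau)=a\gamma\tau+O(\tau^2)$. By (2.3),
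$$\lim_{t\to0}|s_0Y_t|=|s_0X|+\beta^2/\gamma\ne|s_0X|.$$
Since $\Delta'(s_0)\ne0$, the implicit function theorem shows that near $(s,t)=(s_0,0)$ the function $\det T(s,st)$ is a nonvanishing analytic multiple of $s-s(t)$, where $s(t)=s_0+O(t)$. Thus
$$|sY_t|=|sX|+O(t)+\frac{t\,U(s,t)}{s-s(t)},$$
with $U$ analytic and $U(s_0,0)\ne0$. This proves (2). It also proves (3), since $|s-s(t)|^{-p}$ is locally integrable exactly when $p<1$. ∎

*Proof of Proposition 2.6.* The definitions above make sense for any $D$ in the vector space $\mathcal D$ of symmetric matrices with zero diagonal, and we work there. We may assume $V\neq0$.

*Openness.* Suppose that degenerate matrices $D_k$ converge to a nondegenerate $D$. The function $\Delta$ is continuous on $\mathcal D\times[0,\infty]$. So for large $k$, the matrix $D_k$ has a resonance $s_k$ violating Definition 2.5, and along a subsequence $s_k$ tends to a resonance $s_0$ of $D$. As $s_0$ is regular and simple, so is $s_k$ for large $k$. Along a further subsequence the unit kernel vectors converge to one for $(D,s_0)$. Hence $\beta\gamma\ne0$ at $s_k$ for large $k$, a contradiction.

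*Simple zeros.* For each $s\in(0,\infty)$, the linear map $D\mapsto A(s)$ is onto the symmetric operators on $V$. Indeed, $D\mapsto K(s)\circ D$ is an automorphism of $\mathcal D$. Also, any symmetric matrix can be moved into $\mathcal D$ by adding some $u\mathbf 1^\top+\mathbf 1u^\top$, which does not change its restriction to $V$.

By the parametric transversality theorem [GP, Ch. 2, §3], for almost every $D$ the path $A(s)$ is transverse to each manifold of symmetric operators of fixed corank $k$. That manifold has codimension $k(k+1)/2$. So the path meets only corank one, and does so transversally. This says that the zeros of $\Delta$ in $(0,\infty)$ are simple.

*Avoiding finitely many scales.* Let $\Sigma$ consist of $0$, $\infty$, the irregular scales, and the scales at which an entry of $Z_{sX}^{-1}\mathbf 1$ or a diagonal entry of $Z_{sX}^{-1}$ vanishes. These entries are quotients of exponential polynomials and tend to $1$ as $s\to\infty$, so $\Sigma$ is finite. For each $s\in\Sigma$, the value $\Delta(s)$ is a polynomial in $D$, equal to $1$ at $D=J-I$. Hence the set $\mathcal D_0$ of those $D$ for which $\Delta$ has only simple zeros in $(0,\infty)$, and no zeros in $\Sigma$, has full measure.

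*The numbers $\beta$ and $\gamma$.* Let $\mathcal N\subset\mathcal D$ be spanned by the matrices
$$N=z\mathbf 1_j^\top+\mathbf 1_jz^\top,\qquad z\in V\text{ supported on }F_i,\quad i\ne j.$$
We have $K(s)\circ N=e^{-sd_{ij}}N$ and $N|_V=0$. So the whole path $A(s)$ is constant on each coset of $\mathcal N$. By Fubini's theorem, it suffices to show that on each coset contained in $\mathcal D_0$, and for each of its finitely many resonances $s_0$, neither of the polynomials $\beta$ and $\gamma$ vanishes identically.

Let $v$ be the unit kernel vector. Choose $i$ such that the part $z$ of $v$ supported on $F_i$ is nonzero, and choose $j\neq i$. Replace $D$ by $D+\lambda N$, with $N$ as above. This changes only the $j$th coordinate of $B(s_0)v$, and changes it by $-\lambda c$, where $c=e^{-s_0d_{ij}}\|z\|^2>0$. Thus $\beta$ is affine in $\lambda$, with slope
$$-c\,(Z_{s_0X}^{-1}\mathbf 1)_j.$$
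Next, $N\circ N=(z\circ z)\mathbf 1_j^\top+\mathbf 1_j(z\circ z)^\top$, so $(K\circ N\circ N)|_V=0$. The coefficient of $\lambda^2$ in $\gamma$ is therefore
$$-c^2\,(Z_{s_0X}^{-1})_{jj}.$$
Both are nonzero because $s_0\notin\Sigma$. ∎

## 3. The magnitude function is not generically continuous

By Theorem 2.3, a nondegenerate line preserves the magnitude function exactly when it has no resonances. It remains to decide in which types resonances can be stable.

**Theorem 3.1.** *The lines preserving the magnitude function are dense among those of type $\mathbf r$ if and only if at most one $r_i$ exceeds $1$ or $\sum r_i\le m+2$. In particular, they are never dense in the space of lines to $X$.*

*Proof.* If at most one $r_i$ exceeds $1$, then $V$ is supported on a single fibre and $A(s)$ does not depend on $s$. A nondegenerate line then has no resonances.

The remaining case with $n\le m+2$ has two fibres $\{y,y'\}$ and $\{z,z'\}$, all others being singletons. In the basis $\delta_y-\delta_{y'}$, $\delta_z-\delta_{z'}$, the form $A(s)$ has matrix
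$$\begin{pmatrix}2a&qc\\qc&2b\end{pmatrix}.$$
Here $0<q<1$, $a=d_Y(y,y')$, $b=d_Y(z,z')$ and
$$c=d_Y(y,z')+d_Y(y',z)-d_Y(y,z)-d_Y(y',z').$$
The triangle inequality gives $|c|\le2\min(a,b)$, so again there are no resonances.

For every other type we construct a line with
$$\Delta(0)<0<\Delta(\infty).\tag{3.1}$$
This condition is open and forces a resonance. The nondegenerate lines satisfying it then form a nonempty open set, none of whose members preserves the magnitude function. Its image in the space of lines is open too, since quotient maps by group actions are open.

After renumbering, either $r_1\ge3$ and $r_2\geq 2$, or $r_1,r_2,r_3\ge2$. In the first case, place the graph of Example 2.2 over $x_1,x_2$. Its form is (2.1) with $q=e^{-sd_{12}}$, which satisfies (3.1). In the second case, place $K_{3,3}$ over $x_1,x_2,x_3$, taking as fibres the edges $\{a_i,b_i\}$ of a perfect matching. In the basis $\delta_{a_i}-\delta_{b_i}$ we have $A(0)=4I-2J$ and $A(\infty)=2I$, so (3.1) holds again.

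We add the remaining points one at a time. To *attach* a new point $y'$ at $y$ means to set $d(y',z)=1+d(y,z)$ for every old point $z$. First give each empty fibre a point, attached anywhere. This changes neither $V$ nor $A(s)$. Then attach each further point $y'$ at a point $y$ of its own fibre. This enlarges $V$ by the vector $u=\delta_{y'}-\delta_y$. We have $u^\top A(s)u=2$, and for $v$ in the old space $V$,
$$v^\top A(s)u=-\sum_z v(z)K(s)(z,y)=0.$$
So $\Delta$ is multiplied by a positive constant, and (3.1) persists. ∎

The bound $m+2$ also appears in So's theorem on positive definite spaces [So, Thm. 1.1], and our estimate on $c$ is close to [So, Lem. 3.2]. The counterexamples there are specially chosen sequences at a single scale.

**Remark 3.2.** Suppose that $X$ is of negative type and $Y$ is of strict negative type, as holds for subsets of Euclidean space. Then $K(s)$ is positive semidefinite with unit diagonal [Sch], and $\lambda J-D$ is positive definite for large $\lambda$. By Schur's product theorem, $K(s)\circ(\lambda J-D)$ is positive definite. Its restriction to $V$ is $A(s)$. So there are no resonances, and by Lemma 2.4 every line from $Y$ to $X$ preserves the magnitude function.

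## 4. Random lines resonate in every interval

Fix a probability density on $[1,2]$, with mean $\mu$ and variance $\sigma^2$. For each large $n$, fix a type with $\sum r_i=n$, in such a way that $r_i/n\to p_i>0$. Let $Y^{(n)}$ be a space of this type whose distances are drawn independently from the density. The triangle inequality holds automatically. The spaces for different $n$ may be coupled in any way.

For $s\in[0,\infty]$, let $\theta(s)\in(0,\infty)^m$ be the solution of
$$\theta_i\sum_j e^{-2sd_{ij}}p_j\theta_j=1\qquad(i=1,\dots,m),\tag{4.1}$$
and put $\kappa(s)=\sum_ip_i\theta_i(s)$.

This is a standard matrix scaling problem. With $\theta_i=e^{z_i}$, it says that $z$ is a critical point of
$$\tfrac12\sum_{i,j}p_ip_je^{-2sd_{ij}}e^{z_i+z_j}-\sum_ip_iz_i.$$
The terms with $i=j$ make this convex function coercive, with positive definite Hessian. So $\theta$ exists, is unique, and depends analytically on the numbers $e^{-2sd_{ij}}\geq0$. Thus $\kappa$ is analytic on $(0,\infty)$ and continuous on $[0,\infty]$, and
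$$\kappa(0)=1<\sum_i\sqrt{p_i}=\kappa(\infty).$$
Consequently, for every nonempty open interval $I\subseteq(0,\infty)$,
$$c(I):=\frac{\mu}{\pi\sigma}\int_I|\kappa'(s)|\,ds>0.$$

**Theorem 4.1.** *Almost surely, for every nonempty open interval $I\subseteq(0,\infty)$,*
$$\liminf_{n\to\infty}\frac1{\sqrt n}\,\#\Big\{\text{regular }s\in I:\ \lim_{t\to0}|sY^{(n)}_t|\neq|sX|\Big\}\ge c(I).$$
*For any fixed sequence $t_n\to0$ in $(0,1]$, the same lower bound holds almost surely for the number of poles in $I$ of the magnitude function of $Y^{(n)}_{t_n}$.*

So poles accumulate at every scale, however fast the spaces $Y^{(n)}_{t_n}$ converge to $X$.

If $X$ is homogeneous and $p_i=1/m$, then $|2sX|=m/\sum_je^{-2sd_{ij}}$ by [L, Prop. 2.1.5]. Equation (4.1) then gives $\kappa(s)=\sqrt{|2sX|}$, which yields the statement in the introduction.

The proof rests on two propositions. Write $\iota(M)$ for the number of nonpositive eigenvalues of a symmetric operator $M$. Put $A_t(s)=(st)^{-1}Z_{sY_t}|_V$ for $t>0$, and $A_0(s)=A(s)$.

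**Proposition 4.2.** *Fix $s>0$ and a sequence $t_n\to0$ in $[0,1]$. For $Y=Y^{(n)}$, almost surely*
$$\iota(A_{t_n}(s))=\frac n2-\frac{\mu}{\pi\sigma}\kappa(s)\sqrt n+o(\sqrt n).$$

**Proposition 4.3.** *Fix a type and $t\in(0,1]$. For almost every metric on $Y$, at each $s>0$ where $Z_{sY_t}$ is singular it has corank one, and the magnitude function of $Y_t$ has a pole there.*

*Proof of Theorem 4.1.* Almost surely all the lines are nondegenerate. By Theorem 2.3, the set in the first assertion is then the set of resonances in $I$, and $A(s)$ has corank one at each of them.

Consider a continuous path of symmetric operators with finitely many singular members, all of corank one. The function $\iota$ is locally constant away from these members, and varies by at most one near each. So for $s_0<\dots<s_k$ in $I$, the number of singular members over $I$ is at least
$$\sum_{j=1}^k|\iota(s_j)-\iota(s_{j-1})|-k.$$
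Apply this to $A(s)$, using Proposition 4.2 with $t_n=0$ at all rational scales. The lower limit in the theorem is then at least
$$\frac\mu{\pi\sigma}\sum_j|\kappa(s_j)-\kappa(s_{j-1})|$$
for all rational $s_0<\dots<s_k$ in $I$. The supremum of these quantities is $c(I)$.

For the second assertion, apply the same argument to the path $Z_{sY_{t_n}}$. Since $V$ has codimension $m$, Cauchy interlacing gives $|\iota(Z_{sY_{t_n}})-\iota(A_{t_n}(s))|\le m$. The determinant is an exponential polynomial tending to $1$ as $s\to\infty$, so it has finitely many zeros. Proposition 4.3 supplies the corank condition and shows that each zero is a pole. ∎

For Proposition 4.2 we use the following case of a theorem of Ajanki, Erdős and Krüger [AEK, Cors. 1.3 and 1.10]. Let $H$ be a random real symmetric $n\times n$ matrix whose entries on and above the diagonal are independent and centred, and let $S$ be its matrix of variances. For $z$ in the upper half-plane $\mathbb H$, the system
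$$-1/g_y=z+\sum_{y'}S_{yy'}g_{y'}\tag{4.2}$$
has a unique solution $g(z)\in\mathbb H^n$. Suppose that, with positive constants independent of $n$ and $z$,
$$S_{yy'}\le \frac1n,\qquad (S^2)_{yy'}\ge \frac cn,\qquad |g_y(z)|\le C,\qquad \mathbb E|H_{yy'}|^k\le C_kS_{yy'}^{k/2}\quad(k\geq1).\tag{4.3}$$
Then $\rho_n(x)=(\pi n)^{-1}\sum_y\operatorname{Im}g_y(x+\mathrm i0)$ is a probability density. Moreover, for all large $n$ and every $x\in\mathbb R$,
$$\mathbb P\left(\Big|\#\{\text{eigenvalues of }H\text{ that are}\le x\}-n\int_{-\infty}^x\rho_n\Big|>n^{1/4}\right)\le n^{-2}.\tag{4.4}$$

*Proof of Proposition 4.2.* Put $\tau=st_n$ and $K_n=K((1-t_n)s)$. Let $\Xi$ have entries $(1-e^{-\tau d_Y(y,y')})/\tau$, read as $d_Y(y,y')$ if $\tau=0$. Then
$$A_{t_n}(s)=-(K_n\circ\Xi)|_V.$$
The diagonal of $\Xi$ is zero. Its entries above the diagonal are independent and identically distributed in $[0,2]$, with mean $\mu_n\to\mu$ and variance $\sigma_n^2\to\sigma^2$. Set
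$$H=-\frac{K_n\circ(\Xi-\mu_n(J-I))}{\sigma_n\sqrt n},\qquad a_n=\frac{\mu_n}{\sigma_n\sqrt n}.$$
Since $K_n$ annihilates $V$, we have $A_{t_n}(s)=\sigma_n\sqrt n\,(H+a_nI)|_V$. By interlacing, $\iota(A_{t_n}(s))$ is within $m$ of the number of eigenvalues of $H$ that are at most $-a_n$.

The variances are $S_{yy'}=K_n(y,y')^2/n$ off the diagonal and zero on it. So the first, second and fourth conditions of (4.3) hold. By uniqueness, $g(z)$ is constant on fibres, and (4.2) reduces to
$$\frac1{g_i}+z+\sum_jR_{ij}g_j=0,\qquad R_{ij}=R^{(n)}_{ij}=e^{-2(1-t_n)sd_{ij}}\,\frac{r_j-\delta_{ij}}n.\tag{4.5}$$
Taking imaginary parts gives $|g_i|^{-2}\ge R^{(n)}_{ii}$, and $R^{(n)}_{ii}\to p_i$. This proves the third condition. Uniqueness also gives $g(-\bar z)=-\overline{g(z)}$, so $\rho_n$ is even.

Now $R^{(n)}$ tends to $R^\infty=(e^{-2sd_{ij}}p_j)$. By (4.1), the vector $g=\mathrm i\theta$ solves (4.5) at $(z,R)=(0,R^\infty)$. Put $\Theta=\operatorname{diag}(\theta)$. The derivative of the system with respect to $g$ at this solution is
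$$\Theta^{-2}+R^\infty=\Theta^{-1}(I+\Theta R^\infty\Theta)\Theta^{-1}.$$
The matrix $\Theta R^\infty\Theta$ has positive entries and row sums $1$. By Perron's theorem $-1$ is not one of its eigenvalues, so the derivative is invertible.

The implicit function theorem therefore gives a solution of (4.5) depending continuously on $(z,R)$ near $(0,R^\infty)$, and having positive imaginary parts. For $R=R^{(n)}$ with $n$ large, and small $z\in\mathbb H$, it equals $g(z)$ by uniqueness. Hence $\rho_n(x)\to\kappa(s)/\pi$ uniformly for $|x|\le a_n$, and
$$n\int_{-\infty}^{-a_n}\rho_n=\frac n2-\frac{\mu}{\pi\sigma}\kappa(s)\sqrt n+o(\sqrt n).$$
The result follows from (4.4) and the Borel–Cantelli lemma. ∎

*Proof of Proposition 4.3.* We show that for almost every metric, no $Z_{sY_t}$ has a nonzero kernel vector $v$ with $\mathbf 1^\top v=0$. This excludes corank two or more. In corank one, it shows that $\mathbf 1^\top\operatorname{adj}(Z_{sY_t})\mathbf 1$, a nonzero multiple of $(\mathbf 1^\top v)^2$, does not vanish. The magnitude function is this quantity divided by $\det Z_{sY_t}$, so it has a pole.

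A vector $\delta_y-\delta_{y'}$ with $y\neq y'$ is never in the kernel, as $Z_{sY_t}(y,y')<1$. It remains to consider the manifold of unit vectors $v$ with sum zero and at least three nonzero entries. This has dimension $n-2$.

For such $v$, the image of the derivative of $Z_{sY_t}v$ with respect to $D\in\mathcal D$ is spanned by the vectors $v(y')\delta_y+v(y)\delta_{y'}$ with $y\ne y'$. Suppose $u$ is orthogonal to all of them. Then $u$ vanishes off the support of $v$, and on the support any two of the ratios $u(y)/v(y)$ sum to zero. There are at least three ratios, so $u=0$. Hence the derivative is onto $\mathbb R^Y$.

The triples $(D,s,v)$ with $Z_{sY_t}v=0$ therefore form a manifold of dimension
$$\dim\mathcal D+1+(n-2)-n=\dim\mathcal D-1.$$
Its projection to $\mathcal D$ has measure zero. ∎

## 5. The limit functions are quotients of walk sums

We now allow arbitrary lines.

**Definition 5.1.** A *walk* in $X$ is a nonempty finite sequence of points, with repetitions allowed. Its *length* is the sum of the distances between consecutive terms. It is *closed* if its first and last terms agree. Walk sums and closed walk sums are defined as in the introduction.

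**Theorem 5.2.** *A function $g\colon(0,\infty)\to\mathbb R$ is the pointwise limit of the magnitude functions along some line to $X$ if and only if, outside a finite set, it is the quotient of a walk sum by a nonzero closed walk sum.*

**Example 5.3.** Let $X$ be a connected graph. Every nonnegative integer is the length of a walk, and every even one is the length of a closed walk. Every rational function can be written with an even polynomial as denominator. So the limits are exactly the real rational functions of $e^{-s}$, with arbitrary values assigned at finitely many scales, including the poles. For instance, along lines to a single edge one obtains the zero function, and also the magnitude function of any connected finite graph away from its singularities.

By contrast, suppose that $m\geq4$ and the distances of $X$ are linearly independent over $\mathbb Q$. Then $e^{-s(d_{12}+d_{23})}$ is a limit, but $e^{-s(d_{12}+d_{34})}$ is not. Indeed, a sum of distances determines a loopless multigraph on $X$. For a walk this has at most two vertices of odd degree, and for a closed walk it has none. Multiplying a nonzero closed walk sum by $e^{-s(d_{12}+d_{34})}$ produces terms with four.

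The construction of a line with a given limit has an algebraic step and a metric step. For any finite set $W$ with a map $f\colon W\to X$, we define the $W\times W$ matrix $K(s)$ as in Section 2.

**Proposition 5.4.** *Let $P$ and $R$ be walk sums and $Q$ a closed walk sum, all the walks passing through $x_1$. There exist a finite set $W$ over $X$, a vector $\omega\in\mathbb R^W$, and a symmetric $W\times W$ matrix $N(\tau)$ of real polynomials, with the following property. For each $s>0$, the matrix $K(s)\circ N(\tau)$ is invertible for small $\tau>0$, its inverse is $O(1/\tau)$, and*
$$\omega^\top\big(K(s)\circ N(\tau)\big)^{-1}\omega=\frac{P(s)+\tau R(s)}{Q(s)+\tau}.\tag{5.1}$$

**Proposition 5.5.** *Let $W$ be a finite set mapping onto $X$, and let $M(\tau)$ be a symmetric $W\times W$ matrix of real polynomials with $M(0)=J$. There exist a line $(Y_t)$ to $X$, a number $\varepsilon>0$, a positive continuous function $\varphi$ with $\varphi(0)=1$, and a matrix $\widetilde M(\tau)=M(\varepsilon\tau)+O(\tau^5)$, such that*
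$$|sY_t|=\varphi(st)^{-1}\,\mathbf 1^\top\big(K(s)\circ\widetilde M(st)\big)^{-1}\mathbf 1$$
*whenever the inverse exists.*

*Proof of Theorem 5.2.* Fix a closed walk visiting every point of $X$. Call it the *tour*, and let $\ell_0$ be its length.

*Necessity.* With $Z(s,\tau)$ as in (2.2), expand
$$\det Z(s,\tau)=\sum_kQ_k(s)\tau^k,\qquad\mathbf 1^\top\operatorname{adj}(Z(s,\tau))\mathbf 1=\sum_kP_k(s)\tau^k.$$
A term of the determinant corresponds to a union of cycles in $Y$. A term of a cofactor corresponds to one path together with some cycles. Their images in $X$ can be spliced with the tour, giving a single closed walk in the first case and a single walk in the second. So $e^{-s\ell_0}Q_k$ is a closed walk sum and $e^{-s\ell_0}P_k$ is a walk sum.

Since $Z(s,s)=Z_{sY}\to I$ as $s\to\infty$, there is a least $k$ for which $Q_k$ is not identically zero. Away from the finitely many zeros of $Q_k$, a finite limit of $|sY_t|$ can only be $P_k(s)/Q_k(s)$.

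*Sufficiency.* Suppose $g=P/Q$ outside a finite set $E\subset(0,\infty)$, which we enlarge to contain the positive zeros of $Q$. Multiply both $P$ and $Q$ by
$$e^{-s\ell_0}\prod_{a\in E}\big(e^{-2sd_{12}}-e^{-2ad_{12}}\big).$$
They remain a walk sum and a closed walk sum, and now all the walks pass through $x_1$. Moreover, $E$ is exactly the set of positive zeros of $Q$, and $P$ vanishes on $E$. Choose a polynomial $R$ in $e^{-2sd_{12}}$ that agrees with $g$ on $E$. Then
$$\lim_{\tau\to0}\frac{P(s)+\tau R(s)}{Q(s)+\tau}=g(s)\qquad\text{for every }s>0.\tag{5.2}$$

Take $W$, $\omega$ and $N$ from Proposition 5.4. Add a direct summand indexed by two copies of $X$, with matrix $\left(\begin{smallmatrix}J&I\\I&0\end{smallmatrix}\right)$ and vector $(\mathbf 1,0)$. Since
$$\begin{pmatrix}Z_{sX}&I\\I&0\end{pmatrix}^{-1}=\begin{pmatrix}0&I\\I&-Z_{sX}\end{pmatrix},$$
the conclusions of the proposition still hold. Identify $X$ with the first new copy. Then $N(x,x')=1$ and $\omega(x)=1$ for $x,x'\in X\subset W$.

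Define a matrix $\Phi(\tau)$ by $\Phi\delta_x=\delta_x$ for $x\in X$, and
$$\Phi\delta_a=\delta_{f(a)}+\tau\big(\delta_a-\omega(a)\delta_{f(a)}\big)\qquad(a\in W\setminus X).$$
Then $\Phi^\top\omega=\mathbf 1$ and $\Phi^{-1}=O(1/\tau)$, and $M=\Phi^\top N\Phi$ satisfies $M(0)=J$. Since $\Phi$ is block diagonal with respect to the fibres, $K\circ M=\Phi^\top(K\circ N)\Phi$.

Apply Proposition 5.5 to $M$. Fix $s$ and put $\eta=\varepsilon st$. Then
$$K(s)\circ\widetilde M(st)=\Phi(\eta)^\top\big(K(s)\circ N(\eta)+O(\eta^3)\big)\Phi(\eta).$$
The inverse of $K(s)\circ N(\eta)$ is $O(1/\eta)$. So for small $t$ the middle factor is invertible, with inverse $(K(s)\circ N(\eta))^{-1}+O(\eta)$. Using $\Phi^\top\omega=\mathbf 1$ and (5.1), we obtain
$$\varphi(st)\,|sY_t|=\frac{P(s)+\eta R(s)}{Q(s)+\eta}+O(\eta).$$
By (5.2), $|sY_t|\to g(s)$. ∎

The first proposition adapts the classical realization of rational functions by signal flow graphs [M].

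*Proof of Proposition 5.4.* The left side of (5.1) is additive under direct sums. So we may replace the numerator by a single term $\lambda(\tau)e^{-s\ell}$, where $\lambda$ is a polynomial and $\ell$ is the length of a walk through $x_1$. Write
$$1-\tau-Q(s)=\sum_ka_k(\tau)e^{-s\ell_k},$$
where the $a_k$ are polynomials and the $\ell_k$ are lengths of closed walks based at $x_1$. By repeating points, we may assume that each closed walk has at least two steps, and that the first walk visits $x_1$ at an interior term.

Build a directed graph over $X$, starting from one vertex $o$ over $x_1$. For each $k$, add a directed cycle through $o$ lying over the $k$th closed walk. Add also a directed path through $o$, from a vertex $u$ to a vertex $u'$, lying over the first walk. These pieces share no vertex except $o$. Give one edge of the $k$th cycle the weight $a_k(\tau)$, one edge of the path the weight $\lambda(\tau)$, and all other edges weight $1$.

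Let $\Gamma$ be the weighted adjacency matrix and put $L=I-\Gamma$, so that $K\circ L=I-K\circ\Gamma$. All cycles of the graph pass through $o$, as does the unique simple path from $u$ to $u'$. Expanding the determinant and the relevant cofactor in cycles gives
$$\det(K\circ L)=1-\sum_ka_k(\tau)e^{-s\ell_k}=Q+\tau,\qquad (K\circ L)^{-1}(u,u')=\frac{\lambda(\tau)e^{-s\ell}}{Q+\tau}.$$
For fixed $s$ the adjugate is bounded as $\tau\to0$, so the inverse is $O(1/\tau)$. Now let $W$ be two copies of the vertex set, and take
$$N=2\begin{pmatrix}0&L\\L^\top&0\end{pmatrix},\qquad\omega=(\delta_{u'},\delta_u).$$
Then $\omega^\top(K\circ N)^{-1}\omega=(K\circ L)^{-1}(u,u')$, as required. ∎

For the second proposition we replace each point by an orbit of a finite group. Reducing the weighting equations by symmetry is familiar from homogeneous spaces [L, Prop. 2.1.5], and Kamiyama [Ka] uses it with two orbits.

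*Proof of Proposition 5.5.* Put $\ell=2\operatorname{diam}X$. Choose distinct $\lambda_1^0,\dots,\lambda_4^0\in(\ell,3\ell/2)$, and let $\varphi(\tau)=\frac14\sum_ie^{-\tau\lambda^0_i}$. For $\lambda\in\mathbb R^4$ and $\alpha\in\mathbb R$, define
$$\psi_{\lambda,\alpha}(\tau)=\frac14\sum_{i=1}^4e^{-\tau\lambda_i}+\alpha\big(1-e^{-\tau\lambda_1}\big).$$
Then $\psi_{\lambda,\alpha}(0)=1$ and $\psi_{\lambda^0,0}=\varphi$.

Consider the first four derivatives of $\psi_{\lambda,\alpha}$ at $\tau=0$ as functions of $\lambda$. Their Jacobian matrix at $(\lambda^0,0)$ is a Vandermonde matrix up to nonzero row factors, so it is invertible. By the implicit function theorem, for all sufficiently small $\varepsilon,\alpha>0$ there are vectors $\lambda^{ab}=\lambda^{ba}\in(\ell,3\ell/2)^4$, for $a,b\in W$, such that
$$\psi_{ab}(\tau):=\psi_{\lambda^{ab},\,\alpha\delta_{ab}}(\tau)=\varphi(\tau)M_{ab}(\varepsilon\tau)+O(\tau^5).$$

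Take $\alpha=1/\#G$, where $G=(\mathbb Z/2)^k$ with $k$ large. Divide $G$ into four equal parts $G_1,\dots,G_4$ with $0\in G_1$. Put $c_{ab}(u)=\lambda_i^{ab}$ for $u\in G_i$, except that $c_{aa}(0)=0$. Then
$$\alpha\sum_{u\in G}e^{-\tau c_{ab}(u)}=\psi_{ab}(\tau).$$
Let $Y=W\times G$, mapping to $X$ through $W$, and define
$$d_Y\big((a,u),(b,u')\big)=d_X(f(a),f(b))+c_{ab}(u+u').$$
This function is symmetric, vanishes on the diagonal, and elsewhere takes values in $[\ell,2\ell]$. It is therefore a metric.

Finally, put $\widetilde M=(\psi_{ab}/\varphi)$. If $(K(s)\circ\widetilde M(st))w=\mathbf 1$, then by (2.2) the function $(a,u)\mapsto\alpha\,w(a)/\varphi(st)$ is a weighting on $sY_t$. Its sum is $\mathbf 1^\top w/\varphi(st)$. ∎

## References

[AEK] O. H. Ajanki, L. Erdős and T. Krüger, *Universality for general Wigner-type matrices*, Probab. Theory Related Fields 169 (2017), 667–727. Numbering as in arXiv:1506.05098.

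[GP] V. Guillemin and A. Pollack, *Differential Topology*, Prentice-Hall, 1974.

[H] Y. Hiyoshi, *Continuity of the magnitude for finite metric spaces with nonnegative weightings*, arXiv:2608.30365.

[KL] S. Kališnik and D. Lešnik, *Continuity of magnitude at finite subsets of $\ell_1^N$*, arXiv:2609.26560.

[Ka] T. Kamiyama, *Small-scale magnitude below one for cyclic two-chunk finite metric spaces*, arXiv:2606.00707.

[KRY] H. Katsumasa, E. Roff and M. Yoshinaga, *Is magnitude 'generically continuous' for finite metric spaces?*, arXiv:2501.08745.

[L] T. Leinster, *The magnitude of metric spaces*, Doc. Math. 18 (2013), 857–905.

[LASR] K. Limbeck, R. Andreeva, R. Sarkar and B. Rieck, *Metric space magnitude for evaluating the diversity of latent representations*, Adv. Neural Inf. Process. Syst. 37 (2024), 123911–123953.

[M] S. J. Mason, *Feedback theory: further properties of signal flow graphs*, Proc. IRE 44 (1956), 920–926.

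[P] V. S. Pendyala, *Thirteen results in magnitude theory*, arXiv:2610.13958.

[RY] E. Roff and M. Yoshinaga, *The small-scale limit of magnitude and the one-point property*, Bull. Lond. Math. Soc. 57 (2025), 1841–1855.

[Sch] I. J. Schoenberg, *Metric spaces and positive definite functions*, Trans. Amer. Math. Soc. 44 (1938), 522–536.

[So] B. So, *Convergence of magnitude of finite positive definite metric spaces*, arXiv:2511.10331.

[Y] M. Yoshinaga, *Approximate Gromov–Hausdorff continuity of magnitude and weighting*, arXiv:2608.30837.
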